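# A Short Convergence Proof for Generalized $n$-Step Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**: This note gives a short proof of the convergence theorem of Luo, Peng and Liu for a cyclic system of $n$ variational inequalities in a Hilbert space. The mappings are strongly monotone and Lipschitz continuous, the step sizes lie in the usual range, the relaxation weights tend to 1, and the perturbations are bounded. Adding the $n$ error bounds of one sweep yields a single recurrence, from which all $n$ sequences converge at once. No summability condition is needed. As in the original proof, the system is taken in its resolvent form, and this is shown to be necessary for the conclusion.

**Key words**: $n$-step projection method; system of variational inequalities; resolvent; strong convergence

Verma [1, 2] used two-step projection methods to solve a pair of coupled variational inequalities. Kim and Kim [3] treated a mixed system by Mann iteration with errors. Luo, Peng and Liu [4] proposed an $n$-step method with errors for a cyclic system, which they attribute to Ren [5], and $n$-step methods for variational inclusions in Banach spaces were later studied by Peng [6].

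The convergence proof in [4] substitutes $n$ error estimates into one another, applies an outside lemma on real sequences to the resulting sums of products, and then goes round the cycle again to recover the other $n-1$ limits. Here the estimates are added instead. A cyclic shift does not change a sum, so the intermediate errors are absorbed in one line and those three stages disappear.

The ingredients are classical. The contraction estimate (6) below is the standard one, also used in [4]. The principle that a contraction tolerates vanishing errors is Ostrowski's [7]. Adding componentwise estimates is familiar from parallel methods on product spaces, for example [8]. The contribution of this note is to apply that device to the nested scheme of [4].

Let $H$ be a real Hilbert space and $n\ge2$. The index $i$ runs over $1,\dots,n$, and $n+1$ is read as $1$. Let $K_i\subset H$ be nonempty, closed and convex, let $\phi_i:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $T_i:H\to H$, and let $\rho_i>0$. The problem called NNVI in [4] asks for $x_i^*\in K_i\cap\operatorname{dom}\phi_i$ with

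$$\langle \rho_iT_i(x_{i+1}^*)+x_i^*-x_{i+1}^*,\ x-x_i^*\rangle\ \ge\ \rho_i\phi_i(x_i^*)-\rho_i\phi_i(x)\qquad\forall x\in K_i. \tag{1}$$

The only outside result needed is the basic fact that the resolvent $J_i=(I+\rho_i\partial\phi_i)^{-1}$ is single-valued, defined on all of $H$, and nonexpansive [9]. The resolvent form of the problem is

$$x_i^*=F_i(x_{i+1}^*),\qquad\text{where } F_i=J_i\circ(I-\rho_iT_i). \tag{2}$$

**Remark 1** By the definition of $\partial\phi_i$, equation (2) says that the inequality in (1) holds for every $x\in H$. Hence (1) and (2) are equivalent when $\operatorname{dom}\phi_i\subset K_i$ for all $i$. If (1) has a solution, this can always be arranged by replacing $\phi_i$ with $\phi_i+\delta_{K_i}$, where $\delta_{K_i}$ is the indicator function of $K_i$. The replacement changes $J_i$ but leaves (1) unchanged. In [4] the two forms are identified, and the proof starts from (2). We also start from (2), and Remark 4 shows that no valid case is lost.

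**Remark 2** For $\phi_i=\delta_{K_i}$, the resolvent $J_i$ is the metric projection $P_{K_i}$, and (1) becomes the problem of finding $x_i^*\in K_i$ with

$$\langle \rho_iT_i(x_{i+1}^*)+x_i^*-x_{i+1}^*,\ x-x_i^*\rangle\ge0\qquad\forall x\in K_i. \tag{3}$$

**Definition 1** Let $\gamma,\mu>0$. A mapping $T:H\to H$ is $\gamma$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y\in H$. It is $\mu$-Lipschitz continuous if $\|Tx-Ty\|\le\mu\|x-y\|$ for all $x,y\in H$.

## 1 Projection Methods

The following two algorithms are those of [4].

**Algorithm 1** Take $x_{1,0}\in H$, points $u_{i,k}\in K_i$, and weights $\alpha_{i,k},r_{i,k}\ge0$ with $\alpha_{i,k}+r_{i,k}\le1$. For $k=0,1,\dots$, compute

$$x_{i,k}=(1-\alpha_{i,k}-r_{i,k})\,x_{1,k}+\alpha_{i,k}F_i(x_{i+1,k})+r_{i,k}u_{i,k},\qquad i=n,n-1,\dots,2, \tag{4}$$

$$x_{1,k+1}=(1-\alpha_{1,k}-r_{1,k})\,x_{1,k}+\alpha_{1,k}F_1(x_{2,k})+r_{1,k}u_{1,k}. \tag{5}$$

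**Algorithm 2** Run Algorithm 1 with $F_i=P_{K_i}\circ(I-\rho_iT_i)$.

**Remark 3** We have corrected evident misprints in [4]: $T_n$ for $T_i$ in (1), $\mu_{i,k}$ for $u_{i,k}$ in the theorems, and a missing $\rho_i$ in the definition of the resolvent. The proof of Theorem 1 works for any nonexpansive maps $J_i$, provided the same maps are used in (2) and in the algorithm.

## 2 Convergence and Applications

The first theorem is Theorem 1 of [4], without its additional hypotheses $r_{i,k}\to0$, $\sum_k r_{i,k}<\infty$ and $\sum_k\alpha_{i,k}=\infty$.

**Theorem 1** Let each $T_i$ be $\gamma_i$-strongly monotone and $\mu_i$-Lipschitz continuous, and let $(x_1^*,\dots,x_n^*)$ solve the NNVI problem in the form (2). Suppose that, for every $i$,

(i) $\alpha_{i,k}\to1$ as $k\to\infty$;

(ii) $0<\rho_i<2\gamma_i/\mu_i^2$;

(iii) the sequence $\{u_{i,k}\}_k$ is bounded.

Then the sequences of Algorithm 1 satisfy $\|x_{i,k}-x_i^*\|\to0$ for every $i$.

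**Proof** By (ii), there is $\theta\in(0,1)$ with $1-2\rho_i\gamma_i+\rho_i^2\mu_i^2\le\theta^2$ for all $i$. Since $J_i$ is nonexpansive,

$$\|F_ix-F_iy\|^2\le\|x-y\|^2-2\rho_i\langle T_ix-T_iy,x-y\rangle+\rho_i^2\|T_ix-T_iy\|^2\le\theta^2\|x-y\|^2. \tag{6}$$

Put $e_{i,k}=\|x_{i,k}-x_i^*\|$, and let $M$ bound all the numbers $\|x_1^*-x_i^*\|$ and $\|u_{i,k}-x_i^*\|$. The $i$-th update is a convex combination of three points. By (2) and (6), the point $F_i(x_{i+1,k})$ lies within $\theta e_{i+1,k}$ of $x_i^*$. The other two, $x_{1,k}$ and $u_{i,k}$, lie within $e_{1,k}+M$ of $x_i^*$ and have total weight $1-\alpha_{i,k}$. So the distance from the new point to $x_i^*$ is at most

$$\theta e_{i+1,k}+(1-\alpha_{i,k})(e_{1,k}+M). \tag{7}$$

Add these $n$ bounds. With $s_k=\sum_{i=2}^n e_{i,k}$ and $\eta_k=\sum_{i=1}^n(1-\alpha_{i,k})$, the result is

$$e_{1,k+1}+s_k\le\theta(e_{1,k}+s_k)+\eta_k(e_{1,k}+M).$$

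Set $E_{k+1}=e_{1,k+1}+(1-\theta)s_k$. Since $e_{1,k}\le E_k$ for $k\ge1$, this gives

$$E_{k+1}\le(\theta+\eta_k)E_k+M\eta_k .$$

Fix $q\in(\theta,1)$ and $\varepsilon>0$. By (i), $\eta_k\to0$, so for all large $k$ the right side is at most $qE_k+(1-q)\varepsilon$. Thus $E_{k+1}-\varepsilon\le q(E_k-\varepsilon)$, and therefore $\limsup_k E_k\le\varepsilon$. Hence $E_k\to0$, and so $e_{i,k}\to0$ for every $i$. ∎

**Theorem 2** Let each $T_i$ be $\gamma_i$-strongly monotone and $\mu_i$-Lipschitz continuous, assume (i)–(iii), and let $(x_1^*,\dots,x_n^*)$ solve (3). Then the sequences of Algorithm 2 satisfy $\|x_{i,k}-x_i^*\|\to0$ for every $i$.

**Proof** Take $\phi_i=\delta_{K_i}$. By Remarks 1 and 2, (3) is equivalent to (2), so Theorem 1 applies. ∎

**Remark 4** Condition (2) is necessary for the conclusion. Assume the other hypotheses of Theorem 1, and suppose that $x_{i,k}\to x_i^*$ for all $i$. Since $r_{i,k}\le1-\alpha_{i,k}\to0$ and each $F_i$ is continuous, passing to the limit in (4) and (5) gives (2). So Theorem 1 covers every case in which the conclusion stated in [4] is true.

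The form (1) alone does not suffice. Take $H=\mathbb R$, $K_i=[1,2]$, $\phi_i=0$, $T_i=I$, $\rho_i=\alpha_{i,k}=1$ and $r_{i,k}=0$. Then $x_i^*=1$ solves (1), but $F_i=0$, so every computed iterate is $0$. The replacement of $\phi_i$ described in Remark 1 removes this defect.

The same addition also handles a Mann-type outer step, in which $\alpha_{1,k}$ need not tend to $1$. This supplement is not needed for Theorems 1 and 2.

**Theorem 3** Theorems 1 and 2 remain true if (i) is replaced by

(i′) $\alpha_{i,k}\to1$ for $2\le i\le n$, $\ \sum_k\alpha_{1,k}=\infty$, and $\sum_k r_{1,k}<\infty$.

**Proof** Keep the notation above and put $\eta_k'=\sum_{i=2}^n(1-\alpha_{i,k})$, so that $\eta_k'\to0$. Adding the bounds (7) for $i=2,\dots,n$ only gives

$$\theta e_{2,k}+(1-\theta)s_k\le(\theta+\eta_k')e_{1,k}+M\eta_k'. \tag{8}$$

Let $c=(1-\theta)/2$ and $\varepsilon>0$. Choose $N$ so that $M\sum_{k\ge N}r_{1,k}\le\varepsilon$, and so that $\eta_k'\le c$ and $M\eta_k'\le c\varepsilon$ for $k\ge N$. For these $k$, (8) gives $\theta e_{2,k}\le(1-c)e_{1,k}+c\varepsilon$. From (5),

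$$e_{1,k+1}\le(1-\alpha_{1,k})e_{1,k}+\alpha_{1,k}\theta e_{2,k}+Mr_{1,k},$$

and hence $e_{1,k+1}-\varepsilon\le(1-c\alpha_{1,k})(e_{1,k}-\varepsilon)+Mr_{1,k}$. Iterating,

$$e_{1,k}\le2\varepsilon+e_{1,N}\prod_{j=N}^{k-1}(1-c\alpha_{1,j})\qquad(k>N).$$

The product tends to $0$ because $\sum_j\alpha_{1,j}=\infty$. Thus $e_{1,k}\to0$, and then $s_k\to0$ by (8). The projection case follows as in Theorem 2. ∎
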